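\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\A}{\mathsf A}
\newcommand{\Eo}{E_{\mathrm o}}
\newcommand{\Gdc}{G_{\mathrm{dc}}}
\newcommand{\V}{\mathcal V}
\newcommand{\Vinv}{\mathcal V_{\mathrm{inv}}}
\newcommand{\Vdata}{\mathcal V_{\mathrm{data}}}
\newcommand{\phie}{\phi_{\mathrm e}}
\newcommand{\xie}{\xi_{\mathrm e}}

\title{Sharp Limits of Data-Driven Reference Governors with
Overestimated History Length and Disturbance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which references a data-driven reference governor can
certify when its history length $\ell$ and its disturbance bound $\bar w$ are
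both overestimated. The plant is a stable input--output recurrence, the
constraints are bounded, the record starts from rest, and every coefficient
matrix that fits the record is retained. Let $\kappa$ be the ratio of $\bar w$
to the amplitude of the recorded disturbance. If $\kappa\ge2$, one superfluous
lag leaves no governor that is safe for all retained models, whatever the
experiment. For $1<\kappa<2$, suppose that the recorded disturbances are
i.i.d.\ and symmetric, with the corners of their box in their support. As
$\ell$ grows, the same obstruction then has a sharp threshold at the record
length $N=\exp(\ell J(\kappa-1)+o(\ell))$, where $J$ is a Cram\'er transform of
the disturbance law. Above the threshold, the best experiment and the largest
invariant admissible set asymptotically certify the references that a known
plant would allow under the disturbance bound $\bar w/(1-(\kappa-1)/t)$. Here
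$t$ solves $J(t)=(\log N)/\ell$ and is capped at one. Step tests attain this
limit.
\end{abstract}

\section{Introduction}

A reference governor keeps a stabilized loop within its constraints by
filtering the command sent to it. A command is accepted when holding it forever
would be safe. For a known linear plant, the commands that can be held are
those whose steady state clears each constraint by the worst-case disturbance
response \citep{kg}. \citet{nguyen} replaces the known plant by the set of
input--output recurrences that fit a recorded trajectory. The resulting
data-driven reference governor (DDRG) asks the user for a sufficient history
length and a disturbance bound. That paper splits its conservatism into an
information loss, due to the retained models, and a propagation loss, due to
the certificate. It also remarks that an excessive lag can make the data rank
deficient.

Loose disturbance bounds have been studied in set-membership identification.
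\citet{bai} show that the model set shrinks to a point under a tight bound and
persistent excitation. \citet{lu} and \citet[Theorem~3.4]{li} allow an inexact
bound and obtain a limiting diameter proportional to the slack divided by an
excitation constant. \citet{lauricella} estimate the noise bound and add
decay-rate constraints to the model set. Diameter estimates do not locate the
slack at which a safety certificate ceases to exist.

Excessive lags have been studied in direct data-driven control.
\citet{waarde} give informativity tests for autoregressive models of a given
order. \citet{lee} select a representative with stable nonminimal modes from
an overparameterized family. The closest result is that of
\citet[Proposition~2]{dinh}. For a single-input, single-output plant and
noiseless data, they show that an overparameterized model set contains an
unstable common factor. They also use a common root at $-1$ to bound the
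tolerable error energy numerically on particular noisy records. We use the same
classical common-factor mechanism.

Exponential record lengths are known in worst-case $\ell_1$ identification of
finite impulse responses \citep{dahleh,poolla}. \citet{dahleh} find the exact
exponent for a prescribed diameter, and \citet{dyer} use large deviations to
describe convex hulls of random points in a cube. Our coverage argument follows
these ideas. In the impulse-response problem, a larger input shrinks the model
set. In the problem below, the critical directions are probed by the
disturbance alone, so no input changes the exponent.

We ask what a user loses by erring on the safe side in both of the numbers
that the DDRG requires. Let the recorded disturbances have amplitude at most
$w_\star$, and let the supplied bound be $\bar w=\kappa w_\star$. A model with
one extra lag can add $c$ times the previous true equation error to its
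prediction. Its error on the record is $w_k-cw_{k-1}$, which is at most
$2w_\star$ when $0<c<1$. In operation, this model amplifies a constant
disturbance by $1/(1-c)$. Thus $\kappa=2$ is fatal. We show that this
elementary obstruction is the exact limit, and we determine what happens below
it.

Throughout, the plant is stable, the constraints are bounded, the record starts
from rest, and the coefficients are unrestricted. There are three
contributions.

\begin{enumerate}
\item \textbf{Exact trade-off between slack, history, and record length.}
Suppose that the recorded disturbances are i.i.d.\ and symmetric and that their
support contains the corners of their box. If the history is too long, the
effective disturbance bound for invariant certificates is asymptotically
\[
  \frac{\bar w}{1-(\kappa-1)/t},\qquad
  t=\sup\{t'<1:J(t')\le\lim(\log N)/\ell\},
\]
provided $\kappa-1<t$. No experiment does better, even with feedback or large
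inputs, and a step test attains the bound. If $\kappa-1>t$, then with
probability tending to one no governor is safe for all retained models. The
function $J$ depends only on the disturbance law.

\item \textbf{A factor-two law at fixed history length.}
Under the same disturbance assumption, long step tests give finite margins for
every plant when $\kappa<2$. For $\kappa\ge2$, some experiment of unrestricted
amplitude gives finite invariant margins exactly when the history is reachable
from the reference. This second statement is deterministic.

\item \textbf{Origin of the loss.}
With $r\ge1$ superfluous lags and $\kappa<2$, every record inflates the
invariant margins by at least $1/(2-\kappa)$. Fixed models already cause this
inflation up to an error exponentially small in $r$, so better propagation
cannot remove it. The contraction condition of the DDRG is more restrictive. It
requires $\kappa<1+1/r$ for every norm and nominal model.
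\end{enumerate}

Randomness is used only to describe the offline record. Safety in operation is
always required for every disturbance within the supplied bound. The
impossibility results concern guarantees over the retained models, and the true
plant may well be safe.

Section~\ref{sec:setup} defines the reference sets to be compared.
Section~\ref{sec:main} proves inner and outer bounds and combines them into the
two laws. Section~\ref{sec:noise} carries the obstructions over to noisy
measurements, and Section~\ref{sec:num} evaluates the formulas on the benchmark
of \citet{nguyen}.

\section{Problem setup}\label{sec:setup}

\subsection*{Notation}
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and
$\rho(\cdot)$ is the spectral radius. For a row $\eta\in\mathbb R^{1\times p}$,
let $\sgn\eta\in\{\pm1\}^p$ be a column with $\eta\sgn\eta=\|\eta\|_1$. Note
that $\|\eta F\|_1\le\|\eta\|_1\|F\|_\infty$. For a sequence of rows $f=(f_j)$,
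write $\|f\|_1=\sum_j\|f_j\|_1$. Logarithms are natural.

\subsection{System and prior knowledge}
The plant is the asymptotically stable recurrence
\begin{equation}\label{eq:plant}
  y_{k+1}=\sum_{j=0}^{\ell_0-1}(F_jy_{k-j}+G_jv_{k-j})+w_k,
  \qquad y_k,w_k\in\mathbb R^p,\quad v_k\in\mathbb R^m,
\end{equation}
where $\ell_0\ge1$. The user chooses a history length $\ell\ge\ell_0$, and
$r=\ell-\ell_0$ is the excess. Following \citet{nguyen}, set
\[
\begin{gathered}
  z_k=\col(y_k,\dots,y_{k-\ell+1}),\qquad
  \xi_k=\col(z_k,v_{k-1},\dots,v_{k-\ell+1}),\\
  \phi_k=\col(z_k,v_k,\dots,v_{k-\ell+1}).
\end{gathered}
\]
A model is a matrix $M$, with dynamics $y_{k+1}=M\phi_k+w_k$. The true model
$\Theta$ is obtained from \eqref{eq:plant} by setting $F_j=0$ and $G_j=0$ for
$j\ge\ell_0$. Let $\A_M$ be the block companion matrix of $M$ acting on $z$,
let $\A=\A_\Theta$, and let $\Eo=\col(I_p,0,\dots,0)$. The pair $(\A,\Eo)$ is
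reachable.

Along a trajectory of any model $M$, define the \emph{residual}
\[
  e_k=y_{k+1}-\Theta\phi_k=(M-\Theta)\phi_k+w_k .
\]
The trajectory is then one of the true plant driven by $e$. We write this as
\begin{equation}\label{eq:history}
  \xi_{k+1}=\mathsf F\xi_k+\mathsf Gv_k+Ee_k,
\end{equation}
where $\mathsf F$ is Schur stable. Define the impulse response $\Gamma_j$ by
\[
  A(s)=I-\sum_jF_js^{j+1},\qquad A(s)^{-1}=\sum_{j\ge0}\Gamma_js^j,
\]
and put $\Gdc=A(1)^{-1}\sum_jG_j$. Let $\xie(v)$ and $\phie(v)$ be the history
and regressor whose outputs all equal $\Gdc v$ and whose references all equal
$v$. Under a held reference $v$,
\begin{equation}\label{eq:super}
  y_k=\Gdc v+\sum_{j=0}^{k-1}\Gamma_je_{k-1-j}+o(1).
\end{equation}
The transient $o(1)$ does not depend on $e$, and it vanishes if
$\xi_0=\xie(v)$.

\subsection{Available data and measurements}
The record has length $N\ge\ell$ and starts from rest. That is,
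$y_{\mathrm d,k}=0$ for $k\le0$, and $v_{\mathrm d,k}$ and $w_{\mathrm d,k}$
vanish for $k<0$. The recorded disturbances and the supplied bound satisfy
\[
  \|w_{\mathrm d,k}\|_\infty\le w_\star,\qquad
  \bar w=\kappa w_\star,\qquad w_\star>0,\quad\kappa\ge1 .
\]
An \emph{experiment} is any choice of $v_{\mathrm d,0},\dots,v_{\mathrm d,N-1}$.
It may depend on the disturbances, and no constraints are imposed on it. The
retained models form the set
\begin{equation}\label{eq:P}
  \mathcal P=\{M:\|y_{\mathrm d,k+1}-M\phi_{\mathrm d,k}\|_\infty\le\bar w,\
  \ell-1\le k\le N-1\}.
\end{equation}
This is the model set of \citet{nguyen} without coefficient restrictions. It
contains $\Theta$.

The probabilistic statements use the following assumption.

\medskip\noindent\textbf{Assumption R.}
The vectors $X_k=w_{\mathrm d,k}/w_\star$, $k\ge0$, are independent copies of a
vector $X\in[-1,1]^p$. The laws of $X$ and $-X$ agree, and the support of $X$
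contains $\{\pm1\}^p$.
\medskip

Uniform disturbances and independent fair signs are examples. For rows
$\theta\in\mathbb R^{1\times p}$, define
\begin{equation}\label{eq:J}
  \psi(\theta)=\log\mathbb E\exp(\theta X),\qquad
  J(t)=\max_\theta\{t\|\theta\|_1-\psi(\theta)\},\quad 0\le t<1 .
\end{equation}
For each $t'<1$, the support condition makes $\psi(\theta)-t'\|\theta\|_1$
bounded below, so the maximum is attained. Jensen's inequality and Hoeffding's
lemma give $0\le\psi(\theta)\le\|\theta\|_1^2/2$. Hence $J$ is finite and
convex, $J(0)=0$, and $J(t)\ge t^2/2$. It is therefore continuous and strictly
increasing.

\subsection{Constraints and objective}
In operation, $w_k$ ranges over $\mathcal W=\{w:\|w\|_\infty\le\bar w\}$. The
constraints are
\begin{equation}\label{eq:con}
  Hy_k\le h,\qquad v_k\in\V,\qquad k\ge0 .
\end{equation}
Assume that $\{y:Hy\le h\}$ is bounded, that $H$ has no zero row, and that $\V$
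is a compact polytope with nonempty interior and $n_v$ vertices. A
\emph{step test} applies these vertices one after another, holding each for at
least $\lfloor N/n_v\rfloor$ samples.

Let $\mathcal S_\infty$ be the set of pairs $(\xi,v)$ for which holding $v$ from
$\xi_0=\xi$ satisfies \eqref{eq:con} under all sequences $M_k\in\mathcal P$ and
$w_k\in\mathcal W$. This set is determined by the data. It is closed and convex
because it is an intersection of closed half-spaces. It is also the largest set
that respects the constraints and is invariant under every retained model and
disturbance. In particular, it contains the admissible set of
\citet[Proposition~4]{nguyen} for every norm, nominal model, and horizon. The
proof of Theorem~5 of that paper applies to $\mathcal S_\infty$ unchanged and
gives a safe, recursively feasible governor.

Let $\Vinv$ be the set of references that occur in $\mathcal S_\infty$. Define
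$\Vdata$ in the same way, with $M_k$ constant along each trajectory. We compare
these sets with
\begin{equation}\label{eq:Vomega}
  \V(\omega)=\{v\in\V:H_i\Gdc v+g_i\omega\le h_i\ \text{for all }i\},\qquad
  g_i=\sum_{j\ge0}\|H_i\Gamma_j\|_1 .
\end{equation}
By \eqref{eq:super}, for $\omega\ge0$ these are the references that the known
plant can hold under the disturbance bound $\omega$. Thus
\[
  \Vinv\subseteq\Vdata\subseteq\V(\bar w).
\]
The second gap is information loss. The first is the propagation loss that no
invariant admissible set avoids. We will also use the relative tail
\[
  \tau_n=\max_i g_i^{-1}\sum_{j\ge n}\|H_i\Gamma_j\|_1,
\]
which decays exponentially and does not depend on $\ell$.

Call a record \emph{ungovernable} if it retains a stable model, with the same
reference-to-output transfer matrix as the plant, that has the following
property. Under one disturbance sequence in $\mathcal W$, the model violates
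\eqref{eq:con} for every initial history and every reference sequence. In this
case $\Vdata$ is empty, and neither online learning nor disturbance preview
yields a governor that is safe for all retained models.

\section{Retained Uncertainty and Limits of Constraint Certification}
\label{sec:main}

\subsection{Residual gain}

A model error feeds past residuals into the next one. Let $\delta$ be a row of
$M-\Theta$, and let $\delta_z$ be the part that multiplies $z$. The response of
$\delta\phi_k$ to $e_{k-j}$ is
\[
  f_j(\delta)=\delta_z\A^{j-1}\Eo,\qquad j\ge1 .
\]
Define the \emph{residual gain}
\begin{equation}\label{eq:gamma}
  \gamma=\sup\Bigl\{\|f(\delta)\|_1+\frac{|\delta\phie(v)|}{\bar w}:
  \delta\text{ a row of }M-\Theta,\ M\in\mathcal P,\ v\in\V\Bigr\}.
\end{equation}
It is an analysis quantity, which the governor does not need. The next
proposition is an $\ell_1$ small-gain argument of a standard kind
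\citep{khammash}.

\begin{proposition}[Inner bound from the residual gain]\label{prop:gain}
Suppose that $\gamma<1$.
\begin{enumerate}
\item \textit{Certified references.} If $v\in\V(\bar w/(1-\gamma))$, then
$(\xie(v),v)\in\mathcal S_\infty$.
\item \textit{Common contraction.} In some norm on output histories,
$\sup_{M\in\mathcal P}\|\A_M\|<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Certified references.}
Put $\omega=\bar w/(1-\gamma)\ge\bar w$. Starting from $\xie(v)$ with $v$ held,
every row $\delta$ in \eqref{eq:gamma} satisfies
\[
  \delta\phi_k=\delta\phie(v)+\sum_{j=1}^kf_j(\delta)e_{k-j}.
\]
If all earlier residuals have norm at most $\omega$, then
$|\delta\phi_k|\le\gamma\omega$. Hence
$\|e_k\|_\infty\le\gamma\omega+\bar w=\omega$, whichever model acts at time
$k$. Induction and \eqref{eq:super} give
$H_iy_k\le H_i\Gdc v+g_i\omega\le h_i$.

\textit{Common contraction.}
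For $\rho(\A)<\lambda\le1$, reachability of $(\A,\Eo)$ makes
\[
  \nu_\lambda(\eta)=\sum_{j\ge0}\lambda^{-j-1}\|\eta\A^j\Eo\|_1
\]
a norm on rows. It satisfies
$\nu_\lambda(\eta\A)+\|\eta\Eo\|_1=\lambda\nu_\lambda(\eta)$. Every row in
\eqref{eq:gamma} has $\nu_1(\delta_z)\le\gamma<1$. As $\lambda\uparrow1$,
$\nu_\lambda$ tends to $\nu_1$ uniformly on bounded sets. Thus some $\lambda<1$
gives $\nu_\lambda(\delta_z)\le1$ for all these rows. The row $\eta(\A_M-\A)$
is a combination of them with coefficients $\eta\Eo$, so
\[
  \nu_\lambda(\eta\A_M)\le\nu_\lambda(\eta\A)+\|\eta\Eo\|_1
  =\lambda\nu_\lambda(\eta).
\]
The norm dual to $\nu_\lambda$ has the required property.
\end{proof}

\subsection{Models retained by every record}

Suppose that $r\ge1$. The residuals $e_{k-1},\dots,e_{k-r}$ are then linear
functions of $\xi_k$. Any matrices $Q_1,\dots,Q_r\in\mathbb R^{p\times p}$
therefore define a model $M_Q$ under which
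\begin{equation}\label{eq:MQ}
  e_k=\sum_{j=1}^rQ_je_{k-j}+w_k .
\end{equation}
This model multiplies the plant equation by the common factor
$I-\sum_jQ_js^j$. It has the reference-to-output transfer matrix of the plant,
and it is stable if $\sum_j\|Q_j\|_\infty<1$. On the record,
$e_k=w_{\mathrm d,k}$. Consequently,
\begin{equation}\label{eq:retained}
  \Bigl\|\sum_{j=1}^rQ_jw_{\mathrm d,k-j}\Bigr\|_\infty\le(\kappa-1)w_\star
  \quad(\ell-1\le k\le N-1)
  \quad\Longrightarrow\quad M_Q\in\mathcal P .
\end{equation}
Below, matrices $Q_j$ that are not specified are zero.

For a nominal model with companion matrix $\widehat\A$ and an induced matrix
norm, the contraction condition of \citet{nguyen} is $q=a+\delta_A<1$, where
\[
  a=\|\widehat\A\|,\qquad
  \delta_A=\sup_{M\in\mathcal P}\|\A_M-\widehat\A\| .
\]

\begin{proposition}[Outer bounds for every record]\label{prop:every}
Let $r\ge1$.
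\begin{enumerate}
\item \textit{Invariant margin.} If $\kappa<2$, then
$\Vinv\subseteq\V\bigl(\bar w/(2-\kappa)\bigr)$.
\item \textit{Fixed-model margin.} If $\kappa<2$, then
$\Vdata\subseteq\V\bigl((1-2\tau_r)\bar w/(2-\kappa)\bigr)$.
\item \textit{Additive gain.} For every nominal model and norm, $q<1$ implies
\[
  \kappa-1<(1-a)a^{r-1}\le\min\{1/r,\ 1-\rho(\widehat\A)\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the first two items, fix an initial history, a held reference $v$, and a
constraint row $i$. Put $\omega=\bar w/(2-\kappa)$.

\textit{Invariant margin.}
Take sign vectors $\sigma_k$ and set $w_k=\bar w\sigma_k$. Use $\Theta$ at time
zero. At each time $k\ge1$, use
$Q_1=(\kappa-1)\operatorname{diag}(\sigma_k)\operatorname{diag}(\sigma_{k-1})$,
which is retained by \eqref{eq:retained}. Then $e_k=\omega_k\sigma_k$, where
$\omega_0=\bar w$ and $\omega_k=(\kappa-1)\omega_{k-1}+\bar w\to\omega$. For a
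terminal time $T$, choose $\sigma_{T-1-j}=\sgn(H_i\Gamma_j)$. By
\eqref{eq:super}, the resulting values of $H_iy_T$ tend to
$H_i\Gdc v+g_i\omega$. This limit cannot exceed $h_i$ if the initial pair lies
in $\mathcal S_\infty$.

\textit{Fixed-model margin.}
Use the retained model with $Q_r=(\kappa-1)I$ at all times. Set
$w_k=\bar w\sigma_k$, where $\sigma_k$ has period $r$ and
$\sigma_{r-1-j}=\sgn(H_i\Gamma_j)$ for $0\le j<r$. Equation \eqref{eq:MQ} gives
$e_k-\omega\sigma_k\to0$. Along the multiples $T$ of $r$,
\[
  \liminf H_iy_T\ge H_i\Gdc v
  +\omega\Bigl(\sum_{j<r}\|H_i\Gamma_j\|_1-\sum_{j\ge r}\|H_i\Gamma_j\|_1\Bigr)
  \ge H_i\Gdc v+(1-2\tau_r)g_i\omega .
\]

\textit{Additive gain.}
Both models with $Q_r=\pm(\kappa-1)I$ are retained. Their companion matrices
are $\A\pm P$, where, for $z=\col(z^{(0)},\dots,z^{(\ell-1)})$,
\[
  Pz=(\kappa-1)\Eo\Bigl(z^{(r-1)}-\sum_{j<\ell_0}F_jz^{(r+j)}\Bigr).
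\]
The triangle inequality gives $\|P\|\le\delta_A$. For any nominal model, block
$r-1$ of $\widehat\A^{r-1}\Eo$ is $I_p$ and all later blocks vanish. Thus
$P\widehat\A^{r-1}\Eo=(\kappa-1)\Eo$, and so $\kappa-1\le\delta_Aa^{r-1}$. If
$q<1$, then $\delta_A<1-a$. Also $a>0$ when $r\ge2$, because $\widehat\A$ then
contains a shift. This proves the strict inequality. The last bound follows
from $\rho(\widehat\A)\le a<1$ and
$r(1-a)a^{r-1}\le(1-a)\sum_{j<r}a^j\le1$.
\end{proof}

\subsection{Modes hidden from the reference}

A superfluous lag is one instance of a mode that the reference cannot excite.
Suppose that a nonzero row $\vartheta$ annihilates $[F_{\ell-1}\ G_{\ell-1}]$.
Then $\vartheta e_{k-1}$ is a nonzero linear function of $\xi_k$, and its next
value is $\vartheta e_k$. Thus zero is an unreachable eigenvalue of
$(\mathsf F,\mathsf G)$. This happens when $r\ge1$, and also at the minimal
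history length if one output needs fewer lags than another. The next
proposition covers all unreachable modes.

\begin{proposition}[Obstruction at twice the amplitude]\label{prop:hidden}
Suppose that $(\mathsf F,\mathsf G)$ is not reachable and that $\kappa\ge2$.
The following hold for every record.
\begin{enumerate}
\item \textit{No invariant certificate.} The set $\mathcal S_\infty$ is empty.
\item \textit{No governor.} If some unreachable eigenvalue is real, the record
is ungovernable.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Retained models.}
Let $x=L\xi$, where $L$ has full row rank and its kernel is the reachable
subspace. By \eqref{eq:history}, $x_{k+1}=\Lambda x_k+De_k$, with $\Lambda$
Schur stable and $D=LE$. Every history can be reached using $v$ and $e$
together, so $(\Lambda,D)$ is reachable. Hence
$\nu(\eta)=\sum_{j\ge0}\|\eta\Lambda^jD\|_1$ is a norm on rows, and
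\begin{equation}\label{eq:split}
  \nu(\eta)=\|\eta D\|_1+\nu(\eta\Lambda).
\end{equation}
The record starts from rest, so $|\theta x_{\mathrm d,k}|\le w_\star\nu(\theta)$
for every row $\theta$. Since $2w_\star\le\bar w$, the model
\begin{equation}\label{eq:hiddenmodel}
  M\phi=\Theta\phi+\sigma\,\theta x
\end{equation}
is retained whenever $\sigma\in\{\pm1\}^p$ and $\nu(\theta)\le1$.

\textit{No invariant certificate.}
Suppose that $(\xi,v)\in\mathcal S_\infty$. Let $\mathcal X$ consist of the
values $x_k$, $k\ge\ell$, along all trajectories in the definition of
$\mathcal S_\infty$. The constraints make this nonempty set bounded. Its
support function $U(\eta)=\sup_{x\in\mathcal X}\eta x$ is therefore bounded on
the unit sphere of $\nu$.

For a unit row $\eta$, put $\beta=\|\eta D\|_1$. By \eqref{eq:split},
$\beta\in[0,1]$ and $\eta\Lambda=(1-\beta)\eta^+$ for some unit row $\eta^+$.
From any $x\in\mathcal X$, take one step of \eqref{eq:hiddenmodel} with
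$\theta=\eta^+$, $\sigma=\sgn(\eta D)$, and $w=\bar w\sigma$. The successor
$x^+$ lies in $\mathcal X$ and satisfies
\[
  \eta x^+=(1-\beta)\eta^+x+\beta(\eta^+x+\bar w)=\eta^+x+\beta\bar w .
\]
Thus $U(\eta)\ge U(\eta^+)+\beta\bar w$. Iterating gives unit rows $\eta_k$ and
numbers $\beta_k$ with $\sum_k\beta_k<\infty$. For every fixed $K$, it follows
that
\[
  \nu(\eta_k\Lambda^K)=\prod_{j=k}^{k+K-1}(1-\beta_j)\longrightarrow1
  \qquad(k\to\infty).
\]
This contradicts $\Lambda^K\to0$.

\textit{No governor.}
Let $\eta\Lambda=\lambda\eta$ with $\lambda$ real and $\nu(\eta)=1$. By
\eqref{eq:split}, $\|\eta D\|_1=1-|\lambda|$. Write
$\lambda=\varsigma|\lambda|$ with $\varsigma=\pm1$. For $0<c<1$, use
\eqref{eq:hiddenmodel} with $\sigma=\sgn(\eta D)$ and $\theta=c\varsigma\eta$.
The scalar $\chi=\eta x$ obeys
\[
  \chi_{k+1}=\varsigma\bigl[1-(1-c)(1-|\lambda|)\bigr]\chi_k+\eta Dw_k .
\]
The model agrees with the plant on the hyperplane $\chi=0$, which is invariant
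and contains the range of $\mathsf G$. It is therefore stable and has the
reference response of the plant. Under $w_k=\varsigma^{k+1}\bar w\sigma$, we
have $|\chi_k|\to\bar w/(1-c)$ for every initial history and reference
sequence. The constraints bound $|\chi_k|$ for $k\ge\ell$ by a constant
independent of $c$. They fail when $c$ is close to one.
\end{proof}

\subsection{Short records}

The preceding bounds allow for the largest possible value of the sum in
\eqref{eq:retained}. On a random record, a long moving average is much smaller
than that until a large deviation occurs. Models that feed back such an average
can therefore survive for an exponentially long time.

\begin{proposition}[Outer bounds for short records]\label{prop:short}
Let Assumption~R hold, let $r\ge1$ and $0<t<1$, and put $c=(\kappa-1)/t$. There
is an event of probability at least $1-2N\exp(-rJ(t))$ on which the following
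hold for every experiment.
\begin{enumerate}
\item \textit{No governor.} If $c\ge1$, the record is ungovernable.
\item \textit{Invariant margin.} If $c<1$, then for every integer
$1\le n\le r$,
\[
  \Vinv\subseteq
  \V\Bigl(\bigl(1-\tfrac{2n}{r}-2\tau_n\bigr)\frac{\bar w}{1-c}\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Retained models.}
Let $\theta$ attain the maximum in \eqref{eq:J}. It is nonzero because
$J(t)>0$. Put $\vartheta=\theta/\|\theta\|_1$ and
\[
  \mu_k=\frac1r\sum_{j=1}^r\vartheta e_{k-j}.
\]
On the record, the Chernoff bound and symmetry give
$\mathbb P(|\mu_k|>tw_\star)\le2\exp(-rJ(t))$. Take the event that
$|\mu_k|\le tw_\star$ for all $\ell-1\le k\le N-1$. It has the stated
probability and involves only the disturbances. On this event,
\eqref{eq:retained} retains every model of the form
\begin{equation}\label{eq:average}
  e_k=c'\sigma\mu_k+w_k,\qquad\sigma\in\{\pm1\}^p,\quad0\le c'\le c .
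\end{equation}
Such a model is stable if $c'<1$. If, in addition, $\sigma=\sgn\vartheta$ and
$w_k=\bar w\sigma$, then $\vartheta e_k=c'\mu_k+\bar w$. Hence
\begin{equation}\label{eq:drift}
  e_k\longrightarrow\frac{\bar w}{1-c'}\sgn\vartheta
\end{equation}
for every initial history and reference sequence.

\textit{No governor.}
The constraints bound $\|e_k\|_\infty$ for $k\ge\ell$ by a constant independent
of $c'$. If $c\ge1$, a value of $c'$ just below one makes \eqref{eq:drift}
exceed this constant.

\textit{Invariant margin.}
Put $c'=c$ and $\omega=\bar w/(1-c)$. Fix an initial history, a held reference
$v$, and a row $i$. Follow the trajectory in \eqref{eq:drift} for $k<T$. At the
times $k=T+n-1-j$ with $0\le j<n$, use \eqref{eq:average} with
$\sigma=\sgn(H_i\Gamma_j)$ and $w_k=\bar w\sigma$. At these times,
$e_k=(c\mu_k+\bar w)\sgn(H_i\Gamma_j)$.

Let $T\to\infty$. The residuals just before time $T$ tend to
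$\omega\sgn\vartheta$, and the last $n$ residuals depend continuously on them.
In the limit, induction gives $|\mu_k|\le\omega$ and $\|e_k\|_\infty\le\omega$
during the last $n$ steps. At most $n$ of the $r$ terms averaged in $\mu_k$
differ from $\omega$. Therefore $\mu_k\ge(1-2n/r)\omega$, and hence
$c\mu_k+\bar w\ge(1-2n/r)\omega$. By \eqref{eq:super},
\begin{align*}
  \lim_{T\to\infty}H_iy_{T+n}-H_i\Gdc v
  &\ge\omega\Bigl(1-\frac{2n}r\Bigr)\sum_{j<n}\|H_i\Gamma_j\|_1
     -\omega\sum_{j\ge n}\|H_i\Gamma_j\|_1\\
  &\ge\Bigl(1-\frac{2n}r-2\tau_n\Bigr)g_i\omega .
\end{align*}
For a pair in $\mathcal S_\infty$, the limit of $H_iy_{T+n}$ is at most $h_i$.
\end{proof}

\subsection{Long step tests}

We now show that, on the exponential scale, moving averages are the last
harmful models to be excluded. The estimate must cover all retained models,
including those without a common factor.

\begin{proposition}[Residual gain of a step test]\label{prop:long}
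Let Assumption~R hold, and fix $0<t<1$ and $0<\varepsilon<t/3$. There is a
constant $C$, independent of $\ell$, $N$, $\kappa$, and $\zeta\in(0,1)$, with
the following property. If
\begin{equation}\label{eq:length}
  N\ge C\bigl(1+\log(1/\zeta)\bigr)\exp\bigl(\ell J(t)+C\sqrt\ell\bigr),
\end{equation}
then, with probability at least $1-\zeta$, a step test gives a compact model
set and
\[
  \gamma\le\frac{\kappa-1+\varepsilon}{t-3\varepsilon}.
\]
\end{proposition}

\begin{proof}
\textit{Truncation uniform in the history length.}
Write $\delta_z=[\delta^{(0)}\cdots\delta^{(\ell-1)}]$ and $f=f(\delta)$. The
series $f(s)=\sum_{j\ge1}f_js^j$ satisfies
\[
  f(s)A(s)=\sum_{j=0}^{\ell-1}\delta^{(j)}s^{j+1}.
\]
Split $f=f^{\le}+f^{>}$ into the terms of degree at most $\ell$ and the rest.
The series $\pi=f^{>}A$ has no terms of degree at most $\ell$. Its remaining
terms agree with those of $-f^{\le}A$. Thus $\pi$ is a polynomial of degree at
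most $\ell+\ell_0$, with $\|\pi\|_1\le\|f\|_1\sum_j\|F_j\|_\infty$. Since
$f^{>}=\pi A^{-1}$, every integer $b\ge0$ gives
\[
  \sum_{j>\ell+\ell_0+b}\|f_j\|_1
  \le\|f\|_1\Bigl(\sum_j\|F_j\|_\infty\Bigr)\sum_{j>b}\|\Gamma_j\|_\infty .
\]
Put $c_1=1+2w_\star^{-1}\max_{v\in\V}\|v\|_\infty\sum_j\|G_j\|_\infty$. We can
choose $b$, independently of $\ell$ and $\delta$, so that $n=\ell+\ell_0+b$
satisfies
\begin{equation}\label{eq:tail}
  (1+c_1)\sum_{j>n}\|f_j\|_1\le\varepsilon\|f\|_1 .
\end{equation}

\textit{Regressors during a hold.}
Within each hold, select $K=\lfloor\lfloor N/n_v\rfloor/(n+\ell_0)\rfloor$
disjoint blocks of $n+\ell_0$ consecutive times. Let $k$ be the last time of a
block in which the vertex $v$ is applied. The deviation $y_{\mathrm d}-\Gdc v$
is bounded backward in time. It obeys \eqref{eq:plant} with zero reference and
with the disturbance
\[
  w_{\mathrm d,k'}+\sum_{j<\ell_0}G_j(v_{\mathrm d,k'-j}-v)
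\]
at time $k'$. This disturbance has norm at most $c_1w_\star$, and it equals
$w_{\mathrm d,k'}$ for $k-n\le k'\le k$. Stability of $\A$ therefore gives
\begin{equation}\label{eq:hold}
  \Bigl|\delta\phi_{\mathrm d,k}-\delta\phie(v)
        -w_\star\sum_{j=1}^nf_jX_{k-j}\Bigr|
  \le c_1w_\star\sum_{j>n}\|f_j\|_1 .
\end{equation}

\textit{Large deviation in one direction.}
Let $u=(u_1,\dots,u_n)$ be rows with $\|u\|_1=1$, and put
$S=\sum_{j=1}^nu_jX_j$. For each $\sigma\in\{\pm1\}^p$, let $\theta_\sigma$
maximize $t\theta\sigma-\psi(\theta)$. The first-order condition says that $X$
has mean $t\sigma$ after tilting by the density
$\exp(\theta_\sigma X-\psi(\theta_\sigma))$. Let $\mathbb Q$ be the product law
that tilts $X_j$ in this way with $\sigma=\sgn u_j$. Then
$\mathbb E_{\mathbb Q}S=t$. Since $S\le1$, we obtain
$\mathbb Q(S\ge t-\varepsilon)\ge\varepsilon$.

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ has mean at most
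$nJ(t)$ and variance at most $n\max_\sigma\|\theta_\sigma\|_1^2$. By
Chebyshev's inequality, it exceeds $nJ(t)+c_2\sqrt n$ with probability at most
$\varepsilon/2$, where $c_2$ is independent of $n$ and $u$. Changing measure
gives
\begin{equation}\label{eq:ld}
  \mathbb P(S\ge t-\varepsilon)\ge
  \frac\varepsilon2\exp\bigl(-nJ(t)-c_2\sqrt n\bigr).
\end{equation}

\textit{Coverage of all directions.}
The unit $\ell_1$ sphere in $\mathbb R^{pn}$ contains an $\varepsilon$-net of at
most $(3/\varepsilon)^{pn}$ points. Fix a net point $u$, a vertex $v$, a
component $i$, and a sign $\varsigma$. Call a block of the hold at $v$ good if
its last time $k$ satisfies
\[
  -\varsigma X_{k,i}\ge1-\varepsilon,\qquad
  \sum_{j=1}^nu_jX_{k-j}\ge t-\varepsilon .
\]
These two conditions are independent, and so are different blocks. The first
has positive probability by Assumption~R. By \eqref{eq:ld}, the probability
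that some choice of $(u,v,i,\varsigma)$ has no good block is at most
\[
  2pn_v(3/\varepsilon)^{pn}
  \exp\Bigl(-c_3K\exp\bigl(-nJ(t)-c_2\sqrt n\bigr)\Bigr)
\]
for a constant $c_3>0$. Since $n-\ell$ is constant, \eqref{eq:length} makes
this at most $\zeta$ when $C$ is large. It also ensures $K\ge1$. Assume from
now on that every choice has a good block.

\textit{Residual gain.}
Let $\delta$ be row $i$ of $M-\Theta$ for some $M\in\mathcal P$. Fix a vertex
$v$, and choose $\varsigma$ with $\varsigma\delta\phie(v)=|\delta\phie(v)|$.
Approximating the direction of $\varsigma(f_1,\dots,f_n)$ by a net point gives
a block with
\[
  -\varsigma X_{k,i}\ge1-\varepsilon,\qquad
  \varsigma\sum_{j=1}^nf_jX_{k-j}\ge(t-2\varepsilon)\sum_{j=1}^n\|f_j\|_1 .
\]
If $f_1,\dots,f_n$ vanish, any net point will do. Consistency at time $k$,
together with \eqref{eq:tail} and \eqref{eq:hold}, yields
\[
  \kappa w_\star\ge\varsigma(\delta\phi_{\mathrm d,k}-w_\star X_{k,i})
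  \ge|\delta\phie(v)|+(t-3\varepsilon)w_\star\|f\|_1+(1-\varepsilon)w_\star .
\]
Because $\bar w\ge(t-3\varepsilon)w_\star$, it follows that
\[
  \|f\|_1+\frac{|\delta\phie(v)|}{\bar w}
  \le\frac{\kappa-1+\varepsilon}{t-3\varepsilon}.
\]
The left side is convex in $v$, so the bound extends to all of $\V$.

\textit{Compactness.}
The quantity $\|f(\delta)\|_1$ is a norm of $\delta_z$, so $\delta_z$ is
bounded over $\mathcal P$. Let $\delta_v^{(j)}$ be the coefficient of $v_{k-j}$
in $\delta$. By \eqref{eq:P}, each recorded value of
$\sum_j\delta_v^{(j)}v_{\mathrm d,k-j}$ is then bounded over $\mathcal P$.
Suppose that the reference jumps from one vertex to the next by $\Delta v$ at
time $k_0$. The holds are longer than $\ell$, so the values at times $k_0+j$
and $k_0+j-1$ differ by $\delta_v^{(j)}\Delta v$. The jumps span $\mathbb R^m$,
and hence every $\delta_v^{(j)}$ is bounded. The closed set $\mathcal P$ is
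therefore compact.
\end{proof}

\subsection{Limits of reference certification}

The exponents in Propositions~\ref{prop:short} and~\ref{prop:long} agree, and
so do their margins. This gives the main result.

\begin{theorem}[Slack, history length, and record length]\label{thm:law}
Fix the plant, the constraints, $w_\star$, $\kappa\ge1$, and a law satisfying
Assumption~R. Let $N\to\infty$, with $\ell_0<\ell=\ell(N)\le N$ and
$(\log N)/\ell\to\alpha\in[0,\infty]$. Put
\[
  t_\alpha=\sup\{t\in[0,1):J(t)\le\alpha\}.
\]
\begin{enumerate}
\item If $\kappa-1>t_\alpha$, then, with probability tending to one, every
experiment gives an ungovernable record.
\item If $\kappa-1<t_\alpha$, put
\begin{equation}\label{eq:effective}
  \omega_\alpha=\frac{\bar w}{1-(\kappa-1)/t_\alpha}.
\end{equation}
For each $\varepsilon_0>0$, with probability tending to one,
\begin{align*}
  \Vinv&\subseteq\V(\omega_\alpha-\varepsilon_0)
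     &&\text{for every experiment},\\
  \Vinv&\supseteq\V(\omega_\alpha+\varepsilon_0)
     &&\text{for a step test}.
\end{align*}
With probability tending to one, the step test also gives a compact model set
with a common contraction norm.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Exceptional probability.}
If $t_\alpha<t<1$, then $J(t)>\alpha$. In particular, $\alpha$ is finite, so
$\ell\to\infty$ and $r/\ell\to1$. Hence $N\exp(-rJ(t))\to0$, and the event of
Proposition~\ref{prop:short} has probability tending to one.

\textit{Ungovernable records.}
For $\kappa\ge2$, apply Proposition~\ref{prop:hidden} with the unreachable
eigenvalue zero. For $t_\alpha<\kappa-1<1$, apply
Proposition~\ref{prop:short} with $t=\kappa-1$.

\textit{Outer bound.}
If $t_\alpha=1$, use Proposition~\ref{prop:every}. Otherwise choose
$t\in(t_\alpha,1)$ with
$\bar w/(1-(\kappa-1)/t)>\omega_\alpha-\varepsilon_0$. Apply
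Proposition~\ref{prop:short} with $n=\lceil\sqrt r\rceil$. The factor
$1-2n/r-2\tau_n$ tends to one.

\textit{Inner bound.}
Choose $t<t_\alpha$ and $0<\varepsilon<t/3$ so that
$\bar\gamma=(\kappa-1+\varepsilon)/(t-3\varepsilon)$ satisfies $\bar\gamma<1$
and $\bar w/(1-\bar\gamma)\le\omega_\alpha+\varepsilon_0$. Strict monotonicity
gives $J(t)<\alpha$. If $\alpha$ is finite, then $\ell\to\infty$. If it is
infinite, then $\ell=o(\log N)$. In both cases,
$N\exp(-\ell J(t)-C\sqrt\ell)\to\infty$. Thus \eqref{eq:length} eventually
holds for every fixed $\zeta$. Propositions~\ref{prop:long}
and~\ref{prop:gain} complete the proof.
\end{proof}

For $1<\kappa<2$, the two cases are $\alpha<J(\kappa-1)$ and
$\alpha>J(\kappa-1)$. The theorem makes no claim at equality. A record of
length $N$ thus supports a history of about $(\log N)/J(\kappa-1)$ samples,
whatever the plant. With a tight bound, $\kappa=1$, there is no asymptotic loss
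for any $\alpha>0$.

If $t_\alpha=1$ and $\ell\to\infty$, the second item of
Proposition~\ref{prop:every} shows that $\Vdata$ has the same effective
disturbance bound as $\Vinv$. The inflation is then entirely information loss.
For $t_\alpha<1$, we do not determine how it divides between information and
propagation.

At a fixed history length, the result becomes a classification of plants.

\begin{theorem}[Factor-two law]\label{thm:two}
Fix $\ell\ge\ell_0$.
\begin{enumerate}
\item Let $\kappa<2$ and let Assumption~R hold. For each
$\omega>\bar w/(2-\kappa)$, a step test gives $\Vinv\supseteq\V(\omega)$ with
probability tending to one as $N\to\infty$.
\item Let $\kappa\ge2$. If $(\mathsf F,\mathsf G)$ is not reachable, then
$\Vinv$ is empty for every record and all bounded constraints.
\item If $(\mathsf F,\mathsf G)$ is reachable, then for each $\kappa\ge1$ and
$\omega>\bar w$, one experiment, possibly of large amplitude, gives
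$\Vinv\supseteq\V(\omega)$ for all recorded disturbances bounded by $w_\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{First two statements.}
For the first, combine Propositions~\ref{prop:long} and~\ref{prop:gain} with
$t$ close to one and $\varepsilon$ close to zero. The second is
Proposition~\ref{prop:hidden}.

\textit{Reachable histories.}
The regressor is a rearrangement of $(\xi,v)$. Reachability therefore gives a
finite reference sequence whose disturbance-free regressors at times
$k\ge\ell-1$ form a matrix $\Phi_0$ of full row rank. Multiply this sequence by
a scalar $R$. The recorded regressors form $\Phi=R\Phi_0+\Phi_w$, where
$\Phi_w$ is bounded uniformly in $R$ and the disturbances. Every entry of
$(M-\Theta)\Phi$ has magnitude at most $2\bar w$ for $M\in\mathcal P$. Thus
$\mathcal P$ shrinks uniformly to $\{\Theta\}$ as $R\to\infty$, and
$\gamma\to0$. Apply Proposition~\ref{prop:gain}.
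\end{proof}

For $r\ge2$ and $1+1/r\le\kappa<2$, long step tests thus give a common
contraction norm with probability tending to one, although
Proposition~\ref{prop:every} excludes $q<1$. In this range, the failure of the
DDRG certificate is due to its additive gain.

\section{Bounded output-measurement noise}\label{sec:noise}

Suppose that the recorded outputs carry bounded sensor errors.
\citet[Section~4]{nguyen} then retains a model if some admissible sensor errors
and disturbances explain the measurements. Without coefficient restrictions,
this errors-in-variables set contains the set $\mathcal P$ built from the
physical outputs. Indeed, for $M\in\mathcal P$, the actual sensor errors and
the disturbances $y_{\mathrm d,k+1}-M\phi_{\mathrm d,k}$ are such an
explanation.

Propositions~\ref{prop:every}--\ref{prop:short} use only the presence of
particular models in $\mathcal P$. They remain true when $\mathcal P$ is
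replaced by the errors-in-variables set or by any outer approximation of it.
We do not claim the matching inner bounds under measurement noise.

\section{Numerical illustration}\label{sec:num}

\subsection{Benchmark margins}
The true plant in the benchmark of \citet{nguyen} is
\[
  y_{k+1}=\tfrac13Ky_{k-1}+\bigl(I_2-\tfrac13K\bigr)v_{k-1}+w_k,\qquad
  K=\begin{bmatrix}1/2&1/4\\-1/4&3/8\end{bmatrix},
\]
with $\bar w=1/32$ and output limits $|y_1|\le1$ and $|y_2|\le4/5$. The
recorded disturbance has amplitude $1/64$, so $\kappa=2$ exactly. That paper
uses $\ell=2$ and a one-parameter prior, and its results are unaffected. With
$\ell=3$ and unrestricted coefficients, Proposition~\ref{prop:hidden} makes
every record with this disturbance amplitude ungovernable.

Here $\Gdc=I_2$, $\Gamma_{2j}=(K/3)^j$, and the odd terms vanish. Summing four
terms and bounding the rest with $\|K/3\|_\infty=1/4$ gives
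$g_1\in[1.301,1.304]$ and $g_2\in[1.247,1.249]$. Keep $\bar w$ fixed and vary
the recorded amplitude. For any fixed $\ell\ge3$, the limiting reference set
$\V(\bar w/(2-\kappa))$ is the box in Table~\ref{tab:box}. It is empty at
$\kappa=1.96$.

\begin{table}[ht]
\centering
\caption{Half-widths of the limiting reference set, rounded.}
\label{tab:box}
\begin{tabular}{lcccc}
\toprule
$\kappa$ & $1$ & $1.5$ & $1.75$ & $1.9$\\
\midrule
First reference & $0.96$ & $0.92$ & $0.84$ & $0.59$\\
Second reference & $0.76$ & $0.72$ & $0.64$ & $0.41$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Record lengths}
Let $X$ be uniform on $[-1,1]^2$. The inequality $\sinh(x)/x\le\exp(x^2/6)$
gives $J(t)\ge3t^2$. By Proposition~\ref{prop:short}, for $1<\kappa<2$ the
record is ungovernable with probability at least one half whenever
\[
  N\le\tfrac14\exp\bigl(3r(\kappa-1)^2\bigr).
\]
Table~\ref{tab:length} evaluates this bound, which holds for every stable
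two-output plant and every experiment.

\begin{table}[ht]
\centering
\caption{Lengths up to which the record is ungovernable with probability at
least one half, rounded down.}
\label{tab:length}
\begin{tabular}{lccc}
\toprule
 & $r=10$ & $r=20$ & $r=30$\\
\midrule
$\kappa=1.5$ & $4.5\times10^2$ & $8.1\times10^5$ & $1.4\times10^9$\\
$\kappa=1.75$ & $5.3\times10^6$ & $1.1\times10^{14}$ & $2.4\times10^{21}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A generous history length and a generous disturbance bound interact. The extra
lags let a retained model feed back its own equation error, and the slack hides
this feedback from the data. With unrestricted coefficients, bounded
constraints, and one superfluous lag, a bound twice the recorded amplitude
leaves no governor that is safe for all retained models. Below that factor,
every record inflates the invariant margins by at least $1/(2-\kappa)$.

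Under Assumption~R, Theorem~\ref{thm:law} gives the exact asymptotic inflation
and the exponential record length needed to keep it finite. The models behind
its outer bounds are stable and reproduce the true reference response.
Knowledge of stability or of the steady-state gain therefore does not remove
them. Priors that restrict the disturbance path, such as the structured family
of the benchmark, can remove them and lie outside these results.

\end{document}
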